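# How Many Pieces Does a Disjunctive Closure Certificate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive closure certificate proves that a set is visited only finitely often by dividing it into pieces and ranking each piece separately. This paper studies the least number of closed pieces needed for a compact set when the transition invariant is described by a continuous function. For continuous maps of a compact interval, one piece does as well as any number. For smooth planar systems, the hierarchy is strict at every level. For invertible linear systems that can reach every point of the set in one step, the least number is exactly one plus a Krasnosel'skii genus obtained from the Jordan form. A projectile in $\mathbb R^n$ needs $n+1$ pieces. For $r\ge2$, $r\ne3,7$, an explicit linear system of dimension $4r+4$ needs the immersion dimension of $\mathbb{RP}^r$ plus two. In contrast, for polynomial systems on a compact state set with dense interior, a polynomial certificate with any number of pieces yields a continuous certificate with one piece. The same holds for polynomial control closure certificates whose one-step condition is strict.

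## 1 Introduction

We study how many ranking functions a disjunctive proof of finite visits requires. Closure certificates [12] describe a transition invariant [15] as the set of state pairs on which a function $\mathcal T$ is nonnegative. In their work on control closure certificates (C$^3$s), Murali, Oumer and Zamani [11] added a further choice. The set that must be visited finitely often is divided into pieces, and each piece receives its own ranking function. These pieces are fixed before the search for a certificate begins. When the search fails, one would like to know whether a richer template can repair it, or whether more pieces are unavoidable.

**Why the number of pieces can matter.** If $\mathcal T$ may be discontinuous, it can describe exact reachability, and one piece suffices. A continuous $\mathcal T$ must also accept all limits of reachable pairs. Consider a particle under a constant force. If it leaves the origin with velocity $v$ against a small opposing force, it returns with velocity $-v$. As the force tends to zero, $\mathcal T$ must accept a transition from $v$ to $-v$, and by symmetry one from $-v$ to $v$. No ranking function decreases along both. Opposite velocities must therefore lie in different pieces, and counting pieces becomes a Borsuk–Ulam problem.

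**Our Contributions.** All pieces below are closed, as in the sum-of-squares (SOS) search of [11], and the initial and finitely visited sets are compact.

- We show that continuous certificates never need a second piece for continuous maps of a compact interval, while smooth planar systems can need any given number (Theorems 1 and 2).
- For invertible linear systems, we give an upper bound that is exact when the set is reachable in one step (Theorem 3). A second piece can be needed only if there is a Jordan block of size $3$ modulo $4$ on the unit circle. The largest finite number needed in dimension $d\ge3$ is exactly $\max\{2,d-2\}$ (Corollary 1).
- For polynomial systems on compact sets with dense interior, we merge all pieces of a polynomial certificate into one (Theorem 4). The new $\mathcal T$ is continuous, but need not be polynomial. Theorem 5 does the same for polynomial C$^3$s with a strict one-step condition.
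- We give polynomial systems on balls that need exactly $p\ge2$ pieces and have no polynomial certificate at all (Corollary 2).

**Related works.** The closest work is [11], which proves the disjunctive rule sound but does not bound the number of pieces. The results in [12] separate closure certificates from barrier certificates of a given degree. Interpolation-inspired and vector closure certificates [13,14] use several functions in order to get more out of a given template. Our lower bounds hold for all continuous $\mathcal T$ and arbitrary ranking functions, so no change of continuous template avoids them. They concern divisions of the states, as in [11], rather than the more general divisions of state pairs in [15].

Several of our tools are known. The closure of the reachability relation is the prolongation relation of topological dynamics, whose links with Lyapunov functions are developed in [2,3]. Limit sets of this kind were studied for Jordan matrices in [5] and for linear flows in [4], from which we take the word "core". A dependence on the block size modulo $4$ appears in invariant theory [6]. Lemma 2 is a form of these computations, which we prove for completeness. The passage between closed covers and odd maps is classical [9,10]. The link between nonsingular maps and immersions comes from [1,7]; in [7] it counts the local rules of a motion planner. To our knowledge, these tools have not been used to count the pieces of a certificate.

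## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\overline D$ for the closure of a set $D$, and $\operatorname{vol}$ for Lebesgue measure. For a relation $R$, we put $R(x)=\{y\mid(x,y)\in R\}$ and $R(D)=\bigcup_{x\in D}R(x)$. We also call the elements of a relation edges.

### 2.1 Discrete-time Systems

A system is a tuple $\mathfrak S=(\mathcal X,\mathcal X_0,f)$, where $\mathcal X\subseteq\mathbb R^d$ is closed, $\mathcal X_0\subseteq\mathcal X$ is compact, and $f:\mathcal X\to\mathcal X$ is continuous. The set to be visited finitely often is a compact set $K\subseteq\mathcal X$, denoted $\mathcal X_{VF}$ in [11]. We allow $\mathcal X=\mathbb R^d$ to include linear systems. Section 5.3 transfers these to compact state sets.

A *closed transition invariant* is a closed relation $R\subseteq\mathcal X\times\mathcal X$ such that $f(x)\in R(x)$ and $R(f(x))\subseteq R(x)$ for all $x$. An intersection of such relations is again one.

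For $n\ge1$, let $\Gamma_n$ be the graph of $f^n$. Define
$$
J=\{(x,y)\mid x_k\to x\text{ and }f^{n_k}(x_k)\to y\text{ for some }x_k\in\mathcal X,\ n_k\to\infty\},
$$
$$
N=\overline{\textstyle\bigcup_{n\ge1}\Gamma_n}=J\cup\textstyle\bigcup_{n\ge1}\Gamma_n .
$$
Every closed transition invariant contains $N$. If $f$ is a homeomorphism, then $N$ is itself one, since $(x,y)\mapsto(f^{-1}(x),y)$ is continuous and maps $\Gamma_n$ to $\Gamma_{n+1}$. We repeatedly use that $(y,y)\in J$ whenever $y$ is a subsequential limit of a trajectory.

### 2.2 Disjunctive Closure Certificates

The following is [11, Definition 2] with closed pieces, which may overlap.

**Definition 1.** A *certificate with $p\ge1$ pieces* consists of a function $\mathcal T:\mathcal X\times\mathcal X\to\mathbb R$, closed sets $P_1,\dots,P_p$ with union $K$, and functions $\mathcal V_i:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$. For all $x,y\in\mathcal X$ we require
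$$\mathcal T(x,f(x))\ge0,\tag{1}$$
$$\mathcal T(f(x),y)\ge0\implies\mathcal T(x,y)\ge0.\tag{2}$$
Moreover, for each $x_0\in\mathcal X_0$ and each $i$, there must be $\xi>0$ such that for all $z,z'\in P_i$,
$$\big(\mathcal T(x_0,z)\ge0\big)\wedge\big(\mathcal T(z,z')\ge0\big)\implies\mathcal V_i(x_0,z')\le\mathcal V_i(x_0,z)-\xi.\tag{3}$$
The certificate is *continuous*, *polynomial* or *semialgebraic* if $\mathcal T$ is.

For a control system $f:\mathcal X\times U\to\mathcal X$, a C$^3$ [11, Definition 4] keeps (3), with $\xi$ chosen before $z,z'$, and replaces (1) and (2) by
$$\forall x\ \exists u:\quad\mathcal T(x,f(x,u))\ge0,\tag{4}$$
$$\forall x,y,u:\quad\big(\mathcal T(x,f(x,u))\ge0\big)\wedge\big(\mathcal T(f(x,u),y)\ge0\big)\implies\mathcal T(x,y)\ge0.\tag{5}$$
The two notions agree when $U$ is a singleton, so our lower bounds also apply to C$^3$s.

A continuous $\mathcal T$ satisfies (1) and (2) exactly when $R=\{\mathcal T\ge0\}$ is a closed transition invariant. Every such $R$ arises from $\mathcal T=-\operatorname{dist}(\cdot,R)$, which is semialgebraic if $R$ is.

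An *$R$-chain in $P$* is an infinite sequence $z_0,z_1,\ldots\in P$ for which there is $x_0\in\mathcal X_0$ with $(x_0,z_j)\in R$ and $(z_j,z_{j+1})\in R$ for all $j$. When $R$ is closed, the set
$$K_R=K\cap R(\mathcal X_0)$$
is compact. It contains every $R$-chain in $K$.

**Lemma 1.** *Let $\mathcal T$ be continuous, let $R=\{\mathcal T\ge0\}$, and let $P\subseteq K$ be closed.*

*(a) A nonnegative function satisfying (3) on $P$ exists if and only if $P$ contains no $R$-chain. In that case it can be taken to be the square of a polynomial, with $\xi=1$.*

*(b) If $\mathcal T$ belongs to a certificate or a C$^3$, then $(z,z)\notin R$ for all $z\in K_R$.*

*(c) Suppose (1) and (2) hold. If $z,z'\in P$, $z\in f(\mathcal X_0)$, and $(z,z'),(z',z)\in R$, then $P$ contains an $R$-chain.*

We prove Lemma 1 in Appendix A.

### 2.3 Problem Statement

Let $\mathsf p(\mathfrak S,K)$ be the least number of pieces of a continuous certificate, or $\infty$ if there is none. Our problem is to determine $\mathsf p(\mathfrak S,K)$.

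Without continuity the problem is trivial. Suppose all trajectories from $\mathcal X_0$ visit $K$ finitely often. Let $\mathcal T$ be $0$ on $\bigcup_n\Gamma_n$ and $-1$ elsewhere, and rank each reachable state by its number of later visits to $K$. This is a certificate with one piece.

## 3 The Number of Pieces

We first locate the dimension in which pieces begin to matter. We then compute their number for linear systems.

### 3.1 Scalar Systems

**Theorem 1.** *If $\mathcal X$ is a compact interval, then $\mathsf p(\mathfrak S,K)\in\{1,\infty\}$.*

*Proof.* Let $R$ come from a continuous certificate, and fix $w\in K_R$. By Lemma 1(b), there is a closed interval $I$, a neighborhood of $w$ in $\mathcal X$, with $(I\times I)\cap R=\emptyset$. The set
$$O=\{x\mid R(x)\cap I=\emptyset\}$$
is open in $\mathcal X$, contains $I$, and satisfies $f(O)\subseteq O$. Let $O_j$ be the component of $O$ containing $f^j(I)$, and let $D=\bigcup_{j\ge0}O_j$. Then $D$ is open and $f(O_j)\subseteq O_{j+1}$. We claim that for some $m\ge1$,
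$$f^m(\overline D)\cap K_R\subseteq D.\tag{6}$$

Since $O_j$ determines $O_{j+1}$, either there are finitely many distinct $O_j$, or they are pairwise disjoint.

In the first case $\overline D\setminus D$ is finite. Take $m$ larger than its size. If $x\in\overline D$ and $y=f^m(x)\notin D$, then $x,f(x),\dots,f^m(x)$ all lie in $\overline D\setminus D$, so $y$ is periodic. Hence $(y,y)\in R$ and $y\notin K_R$.

In the second case the lengths of the $O_j$ tend to zero. The compact sets $\overline{\bigcup_{j\ge m}O_j}$ contain $f^m(\overline D)$ and decrease with $m$. Their intersection consists of subsequential limits of the trajectory of $w$, so it misses $K_R$. Thus one of them misses $K_R$. This proves (6).

Now define
$$S_w=\Gamma_1\cup\dots\cup\Gamma_m\cup\{(x,y)\mid x\notin D\text{ or }y\in f^m(\overline D)\}.$$
As $f(D)\subseteq D$, the last set contains $\Gamma_{m+1}$, and it contains $(x,y)$ whenever it contains $(f(x),y)$. So $S_w$ is a closed transition invariant.

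By (6), an $S_w$-edge from $D$ to $K_R$ ends in $D$. No $R$-edge from $D$ ends in $I$. Therefore an $(R\cap S_w)$-chain in $K$ visits $I$ at most once.

Cover $K_R$ by finitely many such intervals, and intersect $R$ with the corresponding relations $S_w$. The result has no chain in $K$, and Lemma 1(a) gives a certificate with one piece. ∎

### 3.2 Planar Systems

In the next result $K$ is finite, so the requirement that pieces be closed plays no role.

**Theorem 2.** *For every $p\ge2$, there are a smooth diffeomorphism $f$ of a closed annulus $\mathcal X=\mathcal X_0$ and a finite set $K$ with $\mathsf p(\mathfrak S,K)=p$.*

*Proof.* Use coordinates $(\theta,s)\in(\mathbb R/p\mathbb Z)\times[0,1]$. With first coordinates read modulo $p$, the set
$$\Xi=(\mathbb Z\times\{0\})\cup\bigcup_{k\ge1}\{k\}\times\Big[\frac1{k+1},\frac1k\Big]$$
is closed. Choose a smooth $g\ge0$ with zero set $\Xi$, scaled so that $|\partial g/\partial\theta|<1$. Then
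$$f(\theta,s)=(\theta+g(\theta,s),s)$$
is a diffeomorphism. When $\theta$ is lifted to $\mathbb R$, trajectories are nondecreasing and never cross a zero of $g$. Let $K$ consist of the $p$ points $z_i=(i+\frac12,0)$, with indices modulo $p$.

*Lower bound.* Fix $i$ and $0<\ell<p$, and take $k\equiv i\pmod p$. Let $\theta_n(s)$ be the lifted trajectory of $(i+\frac12,s)$. For $\frac1{k+1}<s<\frac1k$, the only zero on the circle is at $\theta=i$, so $\theta_n(s)\to i+p$. For $s=\frac1{k+1}$, we have $\theta_n(s)<i+1$ for all $n$.

The intermediate value theorem gives $n\ge1$ and $s\le1/k$ with $\theta_n(s)=i+\ell+\frac12$. Letting $k\to\infty$ shows that $(z_i,z_{i+\ell})\in N$. By Lemma 1(c), no piece contains two points of $K$.

*Upper bound.* Every circle has a zero at an integer, and $g(z_i)>0$. Hence, for some $\delta>0$, every lifted trajectory starting near $z_i$ stays in $[i+\frac12+\delta,\,i+p]$ from its first step on. So $(z_i,z_i)\notin N$, and Lemma 1(a) applies to $R=N$ with singleton pieces. ∎

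### 3.3 Linear Systems

Let $\mathcal X=\mathbb R^d$ and $f(x)=Ax$, with $A$ invertible. Decompose $\mathbb C^d$ into Jordan blocks of $A$. A *unit block* is one whose eigenvalue $\lambda$ has modulus one. We identify a unit block of size $m$ with the polynomials of degree less than $m$, in such a way that $A$ acts by
$$q(t)\longmapsto\lambda\,q(t+1).$$
This is possible because the shift has a single Jordan block. We choose these coordinates to be real on real blocks and conjugate on conjugate blocks.

The coefficient of $t^j$ is a *high* coordinate if $j>(m-1)/2$, and a *middle* coordinate if $j=(m-1)/2$. The *core* $\mathcal C\subseteq\mathbb R^d$ consists of the vectors that vanish in all high coordinates and in all blocks other than unit blocks.

List the unit blocks of odd size, with sizes $m_1,\dots,m_e$ and eigenvalues $\lambda_1,\dots,\lambda_e$. Let $\mu(x)\in\mathbb C^e$ be the vector of middle coordinates of $x$. Then $M=\mu(\mathbb R^d)=\mu(\mathcal C)$ is a real space of dimension $e$. Define
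$$\Lambda=\operatorname{diag}(\lambda_j),\qquad G=\overline{\{\Lambda^n\mid n\in\mathbb Z\}},\qquad\sigma=\operatorname{diag}\big((-1)^{(m_j-1)/2}\big).$$
The compact group $G$ and the involution $\sigma$ commute and act on $M$ by isometries.

**Definition 2.** A pair $(z,z')\in\mathcal C\times\mathcal C$ is a *mirror pair* if $\mu(z')\in\sigma G\mu(z)$. This relation is symmetric, and $z=z'$ is allowed.

A continuous map $\varphi:M\to\mathbb R^k$ is *odd* if $\varphi(\sigma gw)=-\varphi(w)$ for all $g\in G$ and $w\in M$. For compact $L\subseteq\mathbb R^d$, let
$$Z(L)=\{\mu(z)\mid(z,z')\in L\times L\text{ is a mirror pair}\}.$$
The *genus* $\gamma(L)$ is the least $k\ge0$ such that some odd map $M\to\mathbb R^k$ has no zero on the compact set $Z(L)$. It is $\infty$ if there is no such $k$, and $0$ exactly when $Z(L)$ is empty.

This is the Krasnosel'skii genus [9] of $Z(L)/G$ with the involution $\sigma$. The next lemma, proved in Appendix B, shows that mirror pairs account for all long paths in $J$.

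**Lemma 2.** *(a) Every mirror pair belongs to $J$.*

*(b) If $(z_0,z_1),(z_1,z_2),(z_2,z_3)\in J$, then $(z_1,z_2)$ is a mirror pair.*

We also need a standard cover of $\mathbb R^k$. For $k\ge1$, let $b_0,\dots,b_k$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/k$, so the closed cones
$$\Delta_i=\{y\mid\langle b_i,y\rangle\ge|y|/k\}\tag{7}$$
cover $\mathbb R^k$. They satisfy $\Delta_i\cap(-\Delta_i)=\{0\}$. For $k=0$, put $\Delta_0=\{0\}$.

**Theorem 3.** *Every invertible linear system satisfies $\mathsf p(\mathfrak S,K)\le1+\gamma(K_N)$. If $K\subseteq A\mathcal X_0$, then*
$$\mathsf p(\mathfrak S,K)=1+\gamma(K).$$

*Proof.* We first show that a compact set $L$ containing an $N$-chain contains a mirror pair.

Suppose infinitely many edges of the chain are in $J$. The others lie in $\bigcup_n\Gamma_n$, and $(z,z')\in J$ implies $(z,A^nz')\in J$. So the starting points of the $J$-edges form an infinite $J$-path, and Lemma 2(b) applies. Otherwise, a tail of the chain is a subsequence of one trajectory. It has a subsequential limit $y\in L$. Then $(y,y)\in J$, so $(y,y)$ is a mirror pair by Lemma 2(b).

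*Upper bound.* Let $\varphi:M\to\mathbb R^k$ be odd with no zero on $Z(K_N)$, and put
$$P_i=\{z\in K\mid\varphi(\mu(z))\in\Delta_i\},\qquad 0\le i\le k.$$
An $N$-chain in $P_i$ would give a mirror pair $(z,z')$ in $P_i\cap K_N$. Then $\varphi(\mu(z))=-\varphi(\mu(z'))$ would be a nonzero element of $\Delta_i\cap(-\Delta_i)$, which is impossible. Lemma 1(a), with $R=N$, gives a certificate with $k+1$ pieces.

*Lower bound.* Assume $K\subseteq A\mathcal X_0$, so that $K_N=K$. Let $P_1,\dots,P_p$ be the pieces of a continuous certificate. By Lemmas 1(c) and 2(a), no piece contains a mirror pair. Hence the compact $G$-invariant sets $F_i=G\mu(P_i\cap\mathcal C)$ satisfy $F_i\cap\sigma F_i=\emptyset$.

Let $d_i(w)=\operatorname{dist}(w,F_i)$, with $d_i\equiv1$ if $F_i$ is empty. The map
$$\varphi(w)=\big(d_i(\sigma w)-d_i(w)\big)_{1\le i<p}\in\mathbb R^{p-1}$$
is odd. Take a mirror pair in $K$. Its members do not both lie in $P_p$, so one of them, say $z$, lies in some $P_i$ with $i<p$. Then $d_i(\mu(z))=0<d_i(\sigma\mu(z))$, so $\varphi(\mu(z))\ne0$. By oddness, the same holds for the other member. Thus $\gamma(K)\le p-1$. ∎

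The theorem identifies the matrices for which a second piece can be needed, and it gives the worst case in each dimension.

**Corollary 1.** *Consider invertible linear systems on $\mathbb R^d$, with arbitrary compact $\mathcal X_0$ and $K$.*

*(a) For a given $A$, sets $\mathcal X_0,K$ with $1<\mathsf p(\mathfrak S,K)<\infty$ exist if and only if $\sigma\notin G$. This requires a unit block of size $3$ modulo $4$, and hence $d\ge3$.*

*(b) For $d\ge3$, the largest finite value of $\mathsf p(\mathfrak S,K)$ is $\max\{2,d-2\}$.*

The proof is given in Appendix C.

## 4 Polynomial Certificates

The SOS search of [11] looks for a polynomial $\mathcal T$. We now show that such a function carries a common ranking argument for all pieces, namely the volume
$$W(x)=\operatorname{vol}R(x),\qquad R=\{\mathcal T\ge0\}.$$
Throughout this section, $\mathcal X$ is compact and is the closure of its interior in $\mathbb R^d$. Thus every nonempty relatively open subset of $\mathcal X$ has positive volume.

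If $\mathcal T(x,\cdot)$ is not the zero polynomial, its zero set has measure zero. Dominated convergence then shows that $W$ is continuous at $x$. For a general continuous $\mathcal T$, this step fails.

**Theorem 4.** *Let $\mathcal X$ be compact and the closure of its interior, and let $f$ be polynomial. If there is a polynomial certificate with any number of pieces, then there is a continuous certificate with one piece and a polynomial ranking function. If $\mathcal X$ is semialgebraic, this certificate can also be taken semialgebraic.*

*Proof.* By Lemma 1(b), $\mathcal T(y,y)<0$ for $y\in K_R$, so $W$ is continuous at every point of $K_R$. By (2), $W(f(x))\le W(x)$ for all $x$.

The ideals generated by $\mathcal T(x,w),\mathcal T(f(x),w),\dots,\mathcal T(f^j(x),w)$ in $\mathbb R[x,w]$ increase with $j$, so they stabilize by Hilbert's basis theorem. Hence there is $m\ge1$ such that, for all $x,w$,
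$$\mathcal T(f^j(x),w)=0\text{ for all }0\le j<m\implies\mathcal T(f^m(x),w)=0.\tag{8}$$
(This is the stabilization argument familiar from algebraic invariant generation, cf. [8].)

Let $S_0$ be the set of pairs $(x,v)\in\mathcal X\times\mathcal X$ such that
$$\mathcal T(f^j(v),w)>0\implies\mathcal T(x,w)\ge0\qquad\text{for all }w\in\mathcal X,\ 0\le j\le m.\tag{9}$$
Each of these implications is a closed condition, so $S_0$ is compact. By (2), $S_0$ contains the diagonal, and it contains $(x,v)$ whenever it contains $(f(x),v)$. Therefore
$$S=\{(x,f^m(v))\mid(x,v)\in S_0\}$$
is compact, contains $\Gamma_m$, and satisfies $S(f(x))\subseteq S(x)$. It follows that
$$R'=R\cap(\Gamma_1\cup\dots\cup\Gamma_m\cup S)$$
is a closed transition invariant. It is semialgebraic if $\mathcal X$ is.

We claim that $W(x)>W(y)$ whenever $(x,y)\in S$ and $y\in K_R$. Write $y=f^m(v)$ with $(x,v)\in S_0$. For $j<m$, we have $\mathcal T(f^j(v),y)\ge0$, because $y$ is reachable from $f^j(v)$. Since $\mathcal T(f^m(v),y)<0$, condition (8) forces $\mathcal T(f^j(v),y)>0$ for some $j<m$.

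Choose a relatively open neighborhood $O$ of $y$ on which $\mathcal T(f^j(v),\cdot)>0$ and $\mathcal T(y,\cdot)<0$. By (9), $R(x)$ contains both $O$ and $\{w\in\mathcal X\mid\mathcal T(y,w)>0\}$. These sets are disjoint, and the second has volume $W(y)$. So $W(x)\ge W(y)+\operatorname{vol}O$, which proves the claim.

By compactness and continuity, there is $\delta>0$ such that $W$ drops by at least $\delta$ along every edge in $S\cap(K_R\times K_R)$. Along the edges in $\Gamma_1,\dots,\Gamma_m$ it does not increase. An $R'$-chain in $K$ therefore has only finitely many $S$-edges, and a tail of it is a subsequence of one trajectory. A subsequential limit $y\in K_R$ then satisfies $(y,y)\in R$, contradicting Lemma 1(b). So there is no such chain, and Lemma 1(a) completes the proof. ∎

With control inputs, (8) is no longer available. A strict inequality in (4) can take its place, and the dynamics then need not be polynomial.

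**Theorem 5.** *Let $\mathcal X$ be compact and the closure of its interior, and let $f(\cdot,u)$ be continuous for every $u\in U$. Suppose there is a C$^3$ with polynomial $\mathcal T$ such that every $x$ has an input $u$ with $\mathcal T(x,f(x,u))>0$. Then there is a continuous C$^3$ with one piece.*

*Proof.* No $\mathcal T(x,\cdot)$ is the zero polynomial, so $W$ is continuous on $\mathcal X$. By compactness, there is $\delta>0$ such that every $x$ has an input $u_x$ with $\mathcal T(x,f(x,u_x))\ge\delta$. By uniform continuity, there is $r>0$ such that $\mathcal T(x,y)\ge\delta$ implies $B_y\subseteq R(x)$, where $B_y=\{w\in\mathcal X\mid|w-y|<r\}$. Define
$$\psi(y)=\int_{B_y}\min\{1,\max\{0,-\mathcal T(y,w)\}\}\,dw.$$
This function is continuous, satisfies $0\le\psi(y)\le\operatorname{vol}(B_y\setminus R(y))$, and is positive on $K_R$ by Lemma 1(b). Put
$$\mathcal T'(x,y)=\min\{\mathcal T(x,y),\ W(x)-W(y)-\psi(y)\}.$$

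For $y=f(x,u_x)$, condition (5) gives $R(x)\supseteq R(y)\cup B_y$. Hence $W(x)\ge W(y)+\psi(y)$, and $\mathcal T'$ satisfies (4).

Next let $x'=f(x,u)$, $\mathcal T'(x,x')\ge0$ and $\mathcal T'(x',y)\ge0$. Then $\mathcal T(x,y)\ge0$ by (5), and $W(x)\ge W(x')\ge W(y)+\psi(y)$. So $\mathcal T'$ satisfies (5).

Finally, along a $\{\mathcal T'\ge0\}$-chain in $K$, the nonnegative function $W$ would drop by at least $\min_{K_R}\psi>0$ at every step. There is no such chain, and Lemma 1(a) applies. ∎

## 5 Case Studies

We evaluate Theorem 3 on two families, taking $\mathcal X_0=A^{-1}K$ in both. We then move to compact state sets.

### 5.1 A Projectile

Let $x,v,a\in\mathbb R^n$ denote position, velocity and a constant acceleration. Let $A=\Phi_1$, where
$$\Phi_t(x,v,a)=\big(x+tv+\tfrac{t^2}2a,\ v+ta,\ a\big),$$
and let
$$K=\{|x|\le1,\ 1\le|v|\le2,\ |a|\le1\}.$$
There are $n$ unit blocks of size $3$, represented by the polynomials $x_i+tv_i+t^2a_i/2$. The core is $\{a=0\}$, the middle coordinates are $v$, the group $G$ is trivial, and $\sigma=-I$. Thus $Z(K)=\{1\le|v|\le2\}$. The identity map and the Borsuk–Ulam theorem give $\gamma(K)=n$, so
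$$\mathsf p(\mathfrak S,K)=n+1.$$

An optimal certificate can be written explicitly. Let $R$ be the closure of $\{(s,\Phi_t(s))\mid s\in\mathbb R^{3n},\ t\in[1,\infty)\}$. This is a semialgebraic closed transition invariant. Along the flow we have $x'-x=t(v+v')/2$. So for every $b\in\mathbb R^n$, all pairs in $R$ satisfy
$$\langle b,x'-x\rangle\,\langle b,v+v'\rangle\ge\tfrac12\langle b,v+v'\rangle^2 .$$
Take $P_i=K\cap\{v\in\Delta_i\}$, with the cones (7) for $k=n$. On $R\cap(P_i\times P_i)$ we obtain $\langle b_i,x'-x\rangle\ge1/n$. Hence $\mathcal V_i=\max\{0,1-\langle b_i,x\rangle\}$, which is affine on $K$, satisfies (3).

So $n+1$ affine ranking functions suffice, while $n$ arbitrary ones do not.

### 5.2 Immersions of Projective Spaces

Let $x,v,a\in\mathbb R^m$ and $y\in\mathbb R^n$, with $m,n\ge1$. Consider
$$A_{m,n}(x,v,a,y)=-\big(x+v+\tfrac12a,\ v+a,\ a,\ y\big),$$
$$K=\{|x|\le1,\ 1\le|v|\le2,\ |a|\le1,\ 1\le|y|\le2\}.$$
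The middle coordinates are $(v,y)$, with $G=\{\pm I\}$ and $\sigma(v,y)=(-v,y)$. A map is odd in the sense of Definition 2 exactly when it is odd in $v$ and in $y$ separately. Also $Z(K)=\{1\le|v|\le2,\ 1\le|y|\le2\}$.

Following [7], call a continuous map $\beta:\mathbb R^m\times\mathbb R^n\to\mathbb R^k$ *nonsingular* if $\beta(sv,ty)=st\,\beta(v,y)$ for all real $s,t$, and $\beta(v,y)=0$ only when $v=0$ or $y=0$. Such a map is odd and has no zero on $Z(K)$. Conversely, an odd $\varphi$ without zeros on $Z(K)$ gives the nonsingular map $|v||y|\,\varphi(v/|v|,y/|y|)$, extended by zero. Therefore
$$\mathsf p(\mathfrak S,K)=1+\min\{k\mid\text{there is a nonsingular map }\mathbb R^m\times\mathbb R^n\to\mathbb R^k\}.\tag{10}$$
For $m=1$ the minimum is $n$. Scalar multiplication attains it, and the Borsuk–Ulam theorem applied to $\beta(1,\cdot)$ excludes smaller values.

For $m=n=r+1$ with $r\ge1$, we use a theorem of Farber, Tabachnikov and Yuzvinsky [7, Theorem 12 of the arXiv version], which builds on [1]. It states that the minimum in (10) is the unreduced topological complexity $\mathrm{TC}(\mathbb{RP}^r)$. It also states that, for $r\ne1,3,7$, this equals $\operatorname{Imm}(\mathbb{RP}^r)+1$, where $\operatorname{Imm}$ is the least dimension of a Euclidean space into which the manifold immerses. Hence
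$$\mathsf p(\mathfrak S,K)=\operatorname{Imm}(\mathbb{RP}^r)+2\qquad(r\ge2,\ r\ne3,7).$$
By the values listed in [7], the systems of dimensions $12$, $20$ and $36$ need exactly $5$, $9$ and $17$ pieces. Counting the pieces for this family of linear systems is thus equivalent to the classical immersion problem for real projective spaces.

### 5.3 Compact State Sets

State sets in [11] are compact. The next lemma, proved in Appendix D, carries both families into that setting.

**Lemma 3.** *For every invertible linear system $\mathfrak S$ on $\mathbb R^d$ and every compact $K$, there are a polynomial system $\hat{\mathfrak S}$ on the closed unit ball of $\mathbb R^{d+1}$ and a compact set $\hat K$ with $\mathsf p(\hat{\mathfrak S},\hat K)=\mathsf p(\mathfrak S,K)$. The construction preserves semialgebraicity of $\mathcal X_0$, of $K$, and of continuous certificates, with the same number of pieces.*

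**Corollary 2.** *For every $p\ge2$, there is a polynomial system on the closed unit ball of $\mathbb R^{3p-2}$, with compact semialgebraic $\mathcal X_0$ and $K$, that has*

1. *a continuous semialgebraic certificate with $p$ pieces,*
2. *no continuous certificate with fewer pieces, and*
3. *no polynomial certificate, of any degree and with any number of pieces.*

*Proof.* Apply Lemma 3 to the projectile with $n=p-1$. This gives the first two statements. By Theorem 4, a polynomial certificate would contradict the second. ∎

## 6 Conclusion

We showed that the number of closed pieces in a continuous closure certificate is governed by topology. One piece is enough on an interval, no fixed number is enough in the plane, and for invertible linear systems the number is controlled by a genus. For polynomial systems on compact sets with dense interior, the instances that need several pieces lie outside the reach of every polynomial $\mathcal T$. Dividing the set may still help an SOS search, but those instances call for other templates, such as semialgebraic ones.

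We leave two questions open. The first is whether the merged certificate in Theorem 4 can always be chosen polynomial. The second is whether Theorem 5 holds for polynomial control systems without strictness.

## References

1. Adem, J., Gitler, S., James, I.M.: On axial maps of a certain type. Bol. Soc. Mat. Mexicana 17 (1972)
2. Akin, E., Auslander, J.: Compactifications of dynamical systems. arXiv:1004.0323 (2010)
3. Auslander, J.: Generalized recurrence in dynamical systems. Contributions to Differential Equations 3 (1964)
4. Berger, A., Wynne, A.: On the classification of finite-dimensional linear flows. arXiv:1806.03385 (2018)
5. Costakis, G., Manoussos, A.: Limit and extended limit sets of matrices in Jordan normal form. arXiv:1006.1054 (2010)
6. Dufresne, E., Kohls, M.: The separating variety for the basic representations of the additive group. J. Algebra 377 (2013)
7. Farber, M., Tabachnikov, S., Yuzvinsky, S.: Topological robotics: motion planning in projective spaces. Int. Math. Res. Not. (2003). arXiv:math/0210018
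8. Liu, J., Zhan, N., Zhao, H.: Computing semi-algebraic invariants for polynomial dynamical systems. In: EMSOFT (2011)
9. Krasnosel'skii, M.A.: Topological Methods in the Theory of Nonlinear Integral Equations. Pergamon (1964)
10. Matoušek, J.: Using the Borsuk–Ulam Theorem. Springer (2003)
11. Murali, V., Oumer, M.A., Zamani, M.: Control closure certificates. arXiv:2508.03947 (2025)
12. Murali, V., Trivedi, A., Zamani, M.: Closure certificates. In: HSCC (2024). arXiv:2305.17519
13. Oumer, M.A., Murali, V., Zamani, M.: Interpolation-inspired closure certificates. arXiv:2602.12436 (2026)
14. Oumer, M.A., Murali, V., Zamani, M.: Vector certificates for ω-regular specifications. arXiv:2603.00379 (2026)
15. Podelski, A., Rybalchenko, A.: Transition invariants. In: LICS (2004)

## A Proof of Lemma 1

(a) Along a chain, (3) makes a nonnegative function drop by a fixed $\xi$ at every step, which is impossible.

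Conversely, assume $P$ contains no chain. Consider the compact relation on $\mathbb R^{2d}$ given by
$$E=\{((x_0,z),(x_0,z'))\mid x_0\in\mathcal X_0,\ z,z'\in P,\ (x_0,z),(z,z')\in R\}.$$
It has no infinite path. By compactness and a diagonal argument, there is $L$ such that it has no path with $L$ edges. For small $\varepsilon>0$, the same is true of
$$E_\varepsilon=\{(a+b,a'+b')\mid(a,a')\in E,\ |b|,|b'|\le\varepsilon\},$$
since otherwise a limit as $\varepsilon\to0$ would be such a path in $E$.

Let $h(a)$ be the largest number of edges of an $E_\varepsilon$-path from $a$. This function is bounded, and it is measurable because $\{h\ge j\}$ is compact for $j\ge1$. So its average $\bar h(a)$ over the $\varepsilon$-ball around $a$ is continuous and nonnegative. For $(a,a')\in E$ and $|b|\le\varepsilon$, we have $h(a+b)\ge h(a'+b)+1$. Hence $\bar h(a)\ge\bar h(a')+1$.

By the Weierstrass theorem, there is a polynomial $q$ with $|q^2-2\bar h|\le\frac12$ on $\mathcal X_0\times P$. Then $q^2$ satisfies (3) with $\xi=1$.

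(b) If $z\in K_R$ and $(z,z)\in R$, the constant sequence $z,z,\dots$ is a chain in any piece containing $z$.

(c) Write $z=f(x_0)$ with $x_0\in\mathcal X_0$. Then $(x_0,z)\in R$ by (1), and $(x_0,z')\in R$ by (2). So $z,z',z,z',\dots$ is a chain. ∎

## B Proof of Lemma 2

We first treat one unit block of size $m$. Put $h=\lfloor m/2\rfloor$. Let $n_k\to\infty$, let $q_k$ be complex polynomials of degree less than $m$, and set $r_k(t)=q_k(t+n_k)$. Write $q_{k,j}$ and $r_{k,j}$ for the coefficients of $t^j$. We call
$$q_{k,j}\ \ (j<m-h)\qquad\text{and}\qquad r_{k,j}\ \ (j<h)$$
the *data*. By Hermite interpolation, these $m$ numbers can be prescribed freely and determine $q_k$.

*Claim. If the data converge, then all high coefficients of $q_k$ and $r_k$ tend to zero. If $m$ is odd, then also $r_{k,h}\to(-1)^h\lim_k q_{k,h}$.*

Let $Q_k(s)=n_k^{-h}q_k(n_ks)$. Its $j$th Taylor coefficients at $0$ and at $1$ are $n_k^{j-h}q_{k,j}$ and $n_k^{j-h}r_{k,j}$. For $j<h$, both tend to zero. Hermite interpolation at the fixed nodes $0$ and $1$ is a linear isomorphism, so
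$$Q_k\to0\quad(m\text{ even}),\qquad Q_k\to c\,s^h(1-s)^h\quad(m\text{ odd},\ c=\lim\nolimits_kq_{k,h}).$$
In particular, all Taylor coefficients of $Q_k$ at $0$ and $1$ are bounded. Thus $q_{k,j},r_{k,j}\to0$ for $j>h$. For $j=h$, the limits are both $0$ when $m$ is even, and they are $c$ and $(-1)^hc$ when $m$ is odd. This proves the claim.

(a) Let $z,z'\in\mathcal C$ and $\mu(z')=\sigma g\mu(z)$ with $g\in G$. Since $G$ is compact, arbitrarily large powers of $\Lambda$ come arbitrarily close to the identity. So $\Lambda^{n_k}\to g$ for some $n_k\to\infty$. Pass to a subsequence along which $\lambda^{n_k}\to g_\lambda$ for every eigenvalue $\lambda$ of modulus one.

In each unit block, prescribe the data of $q_k$ from the component of $z$, and the data of $r_k$ from $g_\lambda^{-1}$ times the component of $z'$. In all other blocks take zero. By the claim, the resulting vectors $z_k\in\mathbb C^d$ satisfy $z_k\to z$ and $A^{n_k}z_k\to z'$. Their real parts have the same property, so $(z,z')\in J$.

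(b) Let $z_k\to z$ and $A^{n_k}z_k\to z'$ with $n_k\to\infty$. Then $z'$ vanishes in the blocks with $|\lambda|<1$, and $z$ vanishes in those with $|\lambda|>1$.

Pass to a subsequence along which $\lambda^{n_k}$ converges for every eigenvalue of modulus one. In each unit block, both $q_k$ and $r_k$ then converge. By the claim, $z$ and $z'$ have zero high coordinates, and $\mu(z')\in\sigma G\mu(z)$.

A state with both an incoming and an outgoing $J$-edge therefore lies in $\mathcal C$, and a $J$-edge between two such states is a mirror pair. ∎

## C Proof of Corollary 1

Call $w\in M$ *free* if $w\notin\sigma Gw$. If $\mathsf p(\mathfrak S,K)<\infty$, then every point of $Z=Z(K_N)$ is free, by Lemmas 1(b) and 2(a).

(a) If $\sigma\in G$, no point is free. So a finite $\mathsf p(\mathfrak S,K)$ forces $Z=\emptyset$, and Theorem 3 gives $\mathsf p(\mathfrak S,K)=1$. This includes the case with no unit block of size $3$ modulo $4$, where $\sigma=I$.

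If $\sigma\notin G$, then $w=(1,\dots,1)\in M$ is free. Choose $z,z'\in\mathcal C$ with $\mu(z)=w$ and $\mu(z')=\sigma w$. Let $K=\{z,z'\}$ and $\mathcal X_0=A^{-1}K$. The function
$$\varphi_w(y)=\operatorname{dist}(\sigma y,Gw)-\operatorname{dist}(y,Gw)$$
is odd and is nonzero at $w$ and $\sigma w$. So $\gamma(K)=1$ and $\mathsf p(\mathfrak S,K)=2$.

(b) The value is attained by Section 5.1 with $n=1$ when $d=3$, and by (10) for $A_{1,d-3}$ when $d\ge4$. For the upper bound, assume that $\mathsf p(\mathfrak S,K)$ is finite and $Z\ne\emptyset$, so that $\sigma\notin G$.

*Claim. If a compact set $Z'$ of free points lies in a semialgebraic set $Y\subseteq M$, then some odd map $M\to\mathbb R^k$ with $k\le\dim Y+1$ has no zero on $Z'$.*

Finitely many of the functions $\varphi_w$, $w\in Z'$, form an odd map without zeros on $Z'$. Approximate it by a polynomial map on a ball around the origin containing $Z'$. Average the result over the compact group $G\cup\sigma G$, with sign $+1$ on $G$ and $-1$ on $\sigma G$. This gives an odd polynomial map $\varphi:M\to\mathbb R^k$ without zeros on $Z'$.

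If $k>\dim Y+1$, the semialgebraic set $\{t\varphi(y)\mid t\in\mathbb R,\ y\in Y\}$ has dimension less than $k$, so it misses some $b\ne0$. Projecting along $b$ lowers $k$ by one and creates no zero on $Z'$. Repeating this step proves the claim.

Split $M=M_+\oplus M_-$ into the eigenspaces of $\sigma$, of dimensions $e_+$ and $e_-\ge1$. Counting block sizes gives $e_++3e_-\le d$. Every free point $w=(w_+,w_-)$ has $w_-\ne0$. Since all group elements are diagonal, freeness is preserved when $w_+$ and $w_-$ are scaled by separate positive factors.

Suppose $e_-\ge2$. Let $Y$ be the unit sphere of $M$, and let $Z'$ be the normalization of $Z$. With $\varphi$ from the claim, the map $|w|\,\varphi(w/|w|)$, extended by zero, shows that $\gamma(K_N)\le e_++e_-\le d-4$.

Suppose $e_-=1$. The corresponding block is then real, so its eigenvalue is $1$ or $-1$.

- If it is $1$, then $w\mapsto w_-$ is odd, so $\gamma(K_N)\le1$.
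- If it is $-1$, then free points also have $w_+\ne0$, since otherwise $\sigma\Lambda w=w$. Let $Y$ be the product of the unit spheres of $M_+$ and $M_-$, of dimension $e_+-1$, and obtain $Z'$ by normalizing both components. The map $|w_+||w_-|\,\varphi(w_+/|w_+|,w_-/|w_-|)$, extended by zero, gives $\gamma(K_N)\le e_+\le d-3$.

In every case, Theorem 3 yields $\mathsf p(\mathfrak S,K)\le\max\{2,d-2\}$. ∎

## D Proof of Lemma 3

Write $\zeta=(t,y)\in\mathbb R\times\mathbb R^d$. Let $B\zeta=(t,Ay)$ and $\Sigma=\{\frac12\le|\zeta|\le1\}$. Choose a smooth $\eta\ge0$ that is positive at $0$ and vanishes for $|\zeta|\ge\frac12$, and put
$$c_0(\zeta)=\tfrac34\big(|B\zeta|^2+\eta(\zeta)\big)^{-1/2}.$$
Then $c_0(\zeta)|B\zeta|\le\frac34$, with equality on $\Sigma$. Let $c$ be a polynomial that is close to $c_0$ in the $C^1$ norm on the unit ball, and set $F(\zeta)=c(\zeta)B\zeta$. If the approximation is close enough, then:

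- $c>0$ on the ball, and $F$ maps the ball into itself;
- for each unit vector $\theta$, the map $r\mapsto|F(r\theta)|$ sends $[\frac12,1]$ into itself and is $\frac12$-Lipschitz.

The map $F$ preserves the sign of $t$. For $t>0$, let $\pi(t,y)=y/t$, so that $\pi\circ F=A\circ\pi$. The system $\hat{\mathfrak S}$ has dynamics $F$ and the compact sets
$$\hat{\mathcal X}_0=\Sigma\cap\pi^{-1}(\mathcal X_0),\qquad\hat K=\Sigma\cap\pi^{-1}(K).$$

*From $\mathfrak S$ to $\hat{\mathfrak S}$.* Let a continuous certificate for $\mathfrak S$ have relation $R$ and pieces $P_i$. On the ball, define
$$\hat R=\{(\zeta,\zeta')\mid t\le0,\text{ or }t'\le0,\text{ or }(\pi\zeta,\pi\zeta')\in R\}.$$
This is a closed transition invariant for $F$. An $\hat R$-chain in $\Sigma\cap\pi^{-1}(P_i)$ would project to an $R$-chain in $P_i$. By Lemma 1(a), we obtain a certificate for $\hat{\mathfrak S}$ with the same number of pieces. These constructions preserve semialgebraicity.

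*From $\hat{\mathfrak S}$ to $\mathfrak S$.* The map $b(\theta)=B\theta/|B\theta|$ is a homeomorphism of the unit sphere. On continuous functions $\rho$ from the sphere to $[\frac12,1]$, define an operator $\mathcal G$ by
$$(\mathcal G\rho)(b(\theta))=|F(\rho(\theta)\theta)|.$$
It is a contraction in the supremum norm. Let $\rho$ be its fixed point, and put $\iota(x)=\rho(\theta)\theta$, where $\theta=(1,x)/|(1,x)|$.

Then $\iota:\mathbb R^d\to\Sigma$ is continuous, $\pi\circ\iota$ is the identity, and $F\circ\iota=\iota\circ A$. Given a continuous certificate for $\hat{\mathfrak S}$, compose its functions with $\iota$ in both arguments and take the preimages of its pieces under $\iota$. This is a continuous certificate for $\mathfrak S$ with the same number of pieces. ∎
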